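# The largest classes of topologies for which the reconstruction of a linear dynamic network can be verified

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear dynamic network has direct feedthroughs, a reconstructed topology can be certified only under a prior assumption. Dimovska and Materassi assumed that the topology has no triangles, and asked how extensive such a class can be made. We answer this for assumptions on the undirected topology alone, in stable causal networks without algebraic loops whose spectrum is known exactly. A certificate must be correct for all such dynamics and must be issued for almost all link gains. We measure a class by its probability in a random graph with $n$ nodes and mean degree $d\le n/2$. For fixed $d$, the optimum as $n\to\infty$ is attained by the topologies with exactly $\lfloor d^3/6\rfloor$ triangles, and triangle-freeness is optimal exactly when $d^3\le6$. For $1\le d\le n^{2/5}$ the optimum has order $d^{-3/2}$. For larger $d$ it is $(n/d+\sqrt n)^{-1}$, up to a factor $O(\log^3 n)$. Among all topologies on $n$ nodes, the largest verifiable class contains a fraction of exact order $n^{-1/2}(\log n)^{-3/2}$, whereas the triangle-free ones form a fraction $2^{-n^2/4+o(n^2)}$.

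## 1. Introduction

Guarantees for recovering a network of dynamic systems from passive observations depend on what is known about the network beforehand. Strict causality of the links is a common premise (Gonçalves and Warnick, 2008; Hayden et al., 2017). Without it, Wiener filtering still shows which nodes are adjacent or share a child (Materassi and Salapaka, 2012), and the Mixed Delay (MD) algorithm returns a graph with no false positives (Dimovska and Materassi, 2017). However, cancellations along parallel paths can hide a true edge and leave no trace in the data.

Dimovska and Materassi (2020) addressed this with a structural promise. For unidirectional triangle-free networks, their algorithm either certifies the topology or flags its output. They present this as a first step toward classes that are as extensive as possible.

Related results are available for static graphical models. Zhang and Spirtes (2008) showed that, for minimal models, every failure of faithfulness is detectable provided that faithfulness holds on triangles. A faithful graph is the sparsest explanation of its distribution (Raskutti and Uhler, 2018), so knowing the number of edges also gives a certificate. That promise covers at most a fraction of order $1/n$ of all topologies. More recently, Hourican and Quax (2026) studied the family of graphs that remain compatible with the data when faithfulness is weakened, and Harviainen et al. (2026) studied how many wrong independence tests a given graph tolerates. To our knowledge, no earlier work bounds the size of all classes that admit a certificate.

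This article gives such bounds, with matching constructions. We consider stable causal networks without algebraic loops, an exactly known spectrum, and promises on the undirected topology. Let $v(n,p)$ be the largest probability, in the random graph with edge probability $p$, of a class whose certificates are always correct and are issued for almost all gains. With $d=np$ and $\lambda=d^3/6$, we prove the following.

| Mean degree | $v(n,p)$ | Class attaining it |
|---|---|---|
| $d$ fixed | tends to $\max_t e^{-\lambda}\lambda^t/t!$ | exactly $\lfloor\lambda\rfloor$ triangles |
| $1\le d\le n^{2/5}$ | $\Theta(d^{-3/2})$ | prescribed number of triangles |
| $n^{2/5}\le d\le n/2$ | $(n/d+\sqrt n)^{-1}$, within a factor $O(\log^3n)$ | typical graphs with prescribed edge count modulo some $q$ |
| $d=n/2$ | $\Theta\big(n^{-1/2}(\log n)^{-3/2}\big)$ | as in the previous row |

The dependence on density is not monotone. Up to logarithms, $v$ falls to $n^{-3/5}$ at $d=n^{2/5}$ and rises again to $n^{-1/2}$. For comparison, the triangle-free class has probability tending to $e^{-\lambda}$ for fixed $d$, and probability $2^{-n^2/4+o(n^2)}$ for $p=1/2$ (Erdős et al., 1976).

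Two classical ideas enter the proofs. A count modulo $q$ is the device of Borden (1982) for detecting one-sided errors, and averaging over random chains is the method of Lubell (1966). The main work is to determine how many edges a spectrum can hide, and to build chains of that length that look like random graphs.

Section 2 fixes the model and the problem. Section 3 constructs indistinguishable networks. Section 4 proves the main theorem, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminary notions

### 2.1 Graph theory concepts

All graphs have node set $V=\{1,\dots,n\}$. The *skeleton*, or *topology*, of a directed graph is obtained by forgetting orientations. We call $\Gamma$ a *lower bound* for $\Gamma'$ if $\Gamma\subseteq\Gamma'$, and we write $X(\Gamma)$ for the number of triangles. The edges $u_1v_1,\dots,u_rv_r$ form an *induced matching* if their $2r$ ends are distinct and span no other edge.

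The *moral graph* of a directed graph is its skeleton together with all edges between parents of a common child. In an acyclic graph, $i$ and $j$ are d-separated by $S$ exactly when $S$ separates them in the moral graph of the subgraph induced by the ancestors of $\{i,j\}\cup S$ (Lauritzen et al., 1990). Every node counts as its own ancestor.

Under $\mathbb P$, each pair of nodes is an edge independently with probability $p\le1/2$. We set $d=np$ and use natural logarithms. We use Chernoff bounds and the fact that, for fixed $d$, $X$ converges to a Poisson variable with mean $d^3/6$ (Janson et al., 2000).

### 2.2 Generative class of networks: Linear Dynamic Influence Models

**Definition 1 (LDIM).** A Linear Dynamic Influence Model is a system $y=e+H(z)y$ of $n$ scalar processes. The matrix $H$ is real-rational with zero diagonal, and the power spectral density (PSD) $\Phi_e$ is real-rational and diagonal. The model has a *link* $i\to j$ if $H_{ji}\ne0$. The link has a *feedthrough* if $H_{ji}(\infty)\ne0$, and is *strictly causal* otherwise. The LDIM is *admissible* if:

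- $H$ and $(I-H)^{-1}$ are proper, with all poles in the open unit disc;
- every $\Phi_{e_j}$ is finite and positive on the unit circle;
- the links with a feedthrough form an acyclic graph $D$.

An LDIM is *unidirectional* if it has no loop of length two. A *rescaling* multiplies each link by its own nonzero real gain. All sufficiently small gains preserve admissibility.

**Definition 2 (Verifiable class).** A class $\mathcal C$ of undirected graphs is *verifiable* if some method, given the PSD $\Phi_y$, has the following properties for every admissible LDIM with skeleton $\Gamma\in\mathcal C$.

- **(V1)** It outputs either $\Gamma$ with a certificate, or a proper lower bound for $\Gamma$ with a flag.
- **(V2)** It issues a certificate for Lebesgue-almost every admissible rescaling of the LDIM.

Property (V1) is the guarantee sought by Dimovska and Materassi (2020). Property (V2) excludes methods that needlessly refuse to certify.

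### Largest Verifiable Class Problem

Determine $v(n,p)=\max\{\mathbb P(\mathcal C):\mathcal C\text{ is verifiable}\}$.

## 3. Counterexample for certificates on nested topologies

The three-node counterexample of Dimovska and Materassi (2020) hides one edge. It is an instance of arc reversal (Shachter, 1986). With delays, many reversals can be performed at once without disturbing the rest of the network.

**Lemma 1 (Hidden edges).** *Let $u_1v_1,\dots,u_rv_r$ be an induced matching in $\Gamma$. Let $\Gamma'\ne\Gamma$ be obtained by adding edges $v_aw$, each with $w$ a neighbor of $u_a$. Then no verifiable class contains both $\Gamma$ and $\Gamma'$.*

*Proof.* Let $W_a$ be the set of nodes newly joined to $v_a$ in this way. These nodes are unmatched, since the matching is induced. Orient $u_a\to v_a$, and $w\to u_a$ for $w\in W_a$. Orient all other edges at matched nodes away from them, and the remaining edges arbitrarily. Give the matching links constant gains $b_a$, give all other links transfer functions of the form $g/z$, and let $\Phi_e=I$.

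Dropping the index $a$, the equations of a matched pair are
$$y_u=\xi+e_u,\qquad y_v=b\,y_u+e_v,$$
where $\xi$ is a combination of the delayed signals in $W_a$. They are equivalent to
$$y_v=b\,\xi+(b\,e_u+e_v),\qquad y_u=\frac{b\,y_v+\xi}{1+b^2}+\frac{e_u-b\,e_v}{1+b^2}.$$
The two new noises are white and uncorrelated. Rewriting all pairs multiplies $I-H$ on the left by a constant invertible matrix. Hence every admissible choice of nonzero gains gives a second admissible LDIM with the same PSD and with skeleton $\Gamma'$.

By (V2), one of these PSDs is certified with output $\Gamma$. This violates (V1) for the second LDIM. ∎

Both networks are unidirectional. All our upper bounds rest on this lemma, so they remain true for methods that only handle unidirectional LDIMs with white noises and links of the form $g$ or $g/z$.

## 4. Main results

We first describe the LDIMs that share a PSD. We then construct two kinds of verifiable classes and bound the probability of all others.

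### 4.1 Networks with the same spectrum

Write $M^*(z)=M(1/z)^T$. Factor $\Phi_e=FF^*$, where $F$ is diagonal, $F$ and $F^{-1}$ are proper and stable, and $F_{jj}(\infty)>0$. Put
$$A=F^{-1}(I-H),\qquad A_0=A(\infty).$$
Then $\Phi_y^{-1}=A^*A$, and $i\to j$ is a link exactly when $i\ne j$ and $A_{ji}\ne0$.

Let $x=A_0^{-1}\varepsilon$ with $\varepsilon$ standard Gaussian. This is a static linear model on $D$. For an ordering $\pi$ of $V$, let $\varepsilon^\pi_j$ be the residual of $x_j$ given its predecessors, scaled to unit variance. Write
$$\varepsilon^\pi=B^\pi x,\qquad Q^\pi=B^\pi A_0^{-1},$$
so that $Q^\pi_{jk}=\mathbb E[\varepsilon_j^\pi\varepsilon_k]$. For $i$ before $j$, we have $B^\pi_{ji}\ne0$ exactly when $x_i$ and $x_j$ are dependent given the other predecessors of $j$.

The next lemma is the standard uniqueness of minimum-phase spectral factors. Primes always refer to a second LDIM.

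**Lemma 2.** *If two admissible LDIMs have the same PSD and $\pi$ is a topological ordering of $D'$, then $A_0'=B^\pi$ and $A'=QA$, where $Q=Q^\pi$ is orthogonal.*

*Proof.* The matrix $Q=A'A^{-1}$ and its inverse are proper and stable, and $QQ^*=I$. So $Q=(Q^{-1})^*$ has no poles on the Riemann sphere. It is therefore a constant orthogonal matrix, and $A_0'^TA_0'=A_0^TA_0$. Uniqueness of the Cholesky factor in the ordering $\pi$ gives $A_0'=B^\pi$. ∎

**Definition 3 (Regular LDIM).** An admissible LDIM is *regular* if:

- **(R1)** $x$ is faithful to $D$, that is, its conditional independences are exactly the d-separations of $D$;
- **(R2)** $(Q^\pi A)_{ji}\ne0$ for every ordering $\pi$, every strictly causal link $i\to k$, and every $j\ne i$ such that $j=k$ or $Q^\pi_{jk}\ne0$.

**Lemma 3.**

1. *Almost every admissible rescaling of an admissible LDIM is regular.*
2. *If a regular LDIM and an admissible LDIM have the same PSD, their skeletons satisfy $\Gamma\subseteq\Gamma'$.*
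3. *A class $\mathcal C$ is verifiable if $\Gamma=\Gamma'$ holds in part 2 whenever both skeletons belong to $\mathcal C$.*

*Proof.* 1. A linear Gaussian model on an acyclic graph is faithful for almost all coefficients and noise variances (Spirtes et al., 2000, Theorem 3.2). Scaling the variables preserves faithfulness and changes the variances at will. So for any fixed variances, (R1) holds for almost all gains.

The matrix $Q^\pi$ depends only on the gains of the links with a feedthrough. It is analytic in them and equals $I$ when they vanish, so almost everywhere all $Q^\pi_{kk}$ are nonzero. Fix such gains. Each entry in (R2) is then an affine function of the gain of $i\to k$, with nonzero slope $-Q^\pi_{jk}H_{ki}/F_{kk}$. It vanishes for at most one value of that gain, and Fubini's theorem applies.

2. The ends of a link with a feedthrough are never d-separated, so by (R1) they are joined in $A_0'=B^\pi$. A strictly causal link survives by (R2) with $j=k$.

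3. List the skeletons in $\mathcal C$ of all admissible LDIMs with the given PSD. If there is only one, certify it. Otherwise output their intersection with a flag, after deleting one edge if the intersection is itself listed. Such an edge exists: an LDIM without links is regular, so the empty graph is only ever listed alone. This gives (V1), and part 1 gives (V2). ∎

### 4.2 A prescribed number of triangles

Let $\overline G$ join $i\ne j$ when $(\Phi_y^{-1})_{ij}\ne0$. This is the graph obtained from the non-causal Wiener filter in Lemma 1 of Dimovska and Materassi (2020).

**Lemma 4 (Triangle test).** *Let an admissible LDIM have a skeleton $\Gamma$ with exactly $t$ triangles, and let $\underline G\subseteq\Gamma$. Then $\underline G=\Gamma$ if and only if*

1. *$\underline G$ has $t$ triangles, and*
2. *the ends of every edge of $\overline G\setminus\underline G$ have a common neighbor in $\underline G$.*

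*Moreover, the class of graphs with exactly $t$ triangles is verifiable.*

*Proof.* Suppose that $i$ and $j$ have no common neighbor in $\Gamma$. Then
$$(\Phi_y^{-1})_{ij}=A_{ii}^*A_{ij}+A_{ji}^*A_{jj},$$
which vanishes if they are not adjacent. If they are adjacent and it vanishes, then $A_{ij}/A_{jj}=-(A_{ji}/A_{ii})^*$ is nonzero and has no poles. Both ratios are then nonzero constants, giving a loop in $D$, which is impossible. So $\overline G$ and $\Gamma$ agree on all pairs without a common neighbor in $\Gamma$.

It follows that $\underline G=\Gamma$ satisfies both conditions. Conversely, under condition 1, an edge of $\Gamma\setminus\underline G$ lies in no triangle of $\Gamma$. It then belongs to $\overline G$ and violates condition 2.

Finally, let $\Gamma\subseteq\Gamma'$ be as in Lemma 3, both with $t$ triangles. The graph $\Gamma$ passes the test, and the test depends only on $t$ and the PSD. Applying it to the second LDIM gives $\Gamma=\Gamma'$. ∎

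### 4.3 A prescribed edge count modulo $q$

In denser graphs one can do better, because a typical topology leaves room to change only a few equations. Throughout this subsection, a regular LDIM and an admissible LDIM share a PSD, and $\Gamma\subseteq\Gamma'$, $\pi$ and $Q$ are as above.

**Lemma 5.** *Let $j\ne k$ and $Q_{jk}\ne0$. Consider the parents of $k$ in the regular LDIM that differ from $j$ and are not adjacent to $j$ in $\Gamma'$. They form a clique of $\Gamma'$.*

*Proof.* By (R2), these nodes are parents of $k$ in $D$. Let $S$ be the set of predecessors of $j$ in $\pi$, and let $W$ be the set of ancestors of $S\cup\{j\}$ in $D$. The residual $\varepsilon_j^\pi$ is a combination of the $\varepsilon_w$ with $w\in W$, so $k\in W$.

The inverse covariance of $x_W$ is supported on the moral graph $\mathcal M$ of $D[W]$. Let $Z$ be the component of $j$ in $\mathcal M-S$. Then $\varepsilon^\pi_j$ is uncorrelated with $x_w$ for all $w\in W\setminus Z$.

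Now $\varepsilon_k$ is a combination of the variables indexed by $k$ and its parents in $D$. Since $Q_{jk}\ne0$, one of these nodes lies in $Z$. They form a clique of $\mathcal M$, so every parent $i\in S$ of $k$ in $D$ has a neighbor in $Z$. Thus $i$ and $j$ are not d-separated by $S\setminus\{i\}$, and (R1) gives $B^\pi_{ji}\ne0$. Hence all the nodes in the statement come after $j$.

Take two of them, $i$ before $i'$. The predecessors of $i'$ include $S\cup\{j\}$, so $k$ is among their ancestors. The nodes $i$ and $i'$ are therefore adjacent in the corresponding moral graph, and (R1) gives $B^\pi_{i'i}\ne0$. ∎

Assume now that $n^{2/5}\le d\le n/2$. For a large absolute constant $C_0$, put
$$m=\lceil C_0(\log n)/p\rceil,\qquad \Delta=C_0\big(p\sqrt{n\log n}+\log n\big).$$
Note that $m=o(n)$.

**Definition 4 (Typical graph).** A graph is *typical* if:

- **(T1)** every clique has at most $3\log n$ nodes;
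- **(T2)** every set of $2m$ nodes spans a number of edges within $pm^2/100$ of $p\binom{2m}2$;
- **(T3)** for all distinct nodes $j_1,k_1,\dots,j_m,k_m$, at least $pm^2/10$ index pairs $\{a,b\}$ have $k_ak_b$ present and both $j_ak_b$ and $j_bk_a$ absent;
- **(T4)** all degrees are within $C_0\sqrt{n\log n}$ of $(n-1)p$, and all numbers of common neighbors of two nodes are within $\Delta$ of $(n-2)p^2$.

A random graph is typical with probability $1-o(1)$. Property (T1) follows from the expected number of cliques, and (T4) from Chernoff bounds. The counts in (T2) and (T3) are binomial, the latter with mean $\binom m2p(1-p)^2\ge pm^2/9$. Each fails with probability $e^{-\Omega(pm^2)}$, while there are at most $n^{2m}\le e^{2pm^2/C_0}$ choices of nodes.

**Lemma 6 (Few edges can be hidden).** *If $\Gamma$ and $\Gamma'$ are typical, then*
$$|\Gamma'\setminus\Gamma|\le\min\big\{52\,pm^2\Delta,\ 8C_0m\sqrt{n\log n}\big\}.$$

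*Proof.* Let $R=\{j:|Q_{jj}|<1\}$. For $j\notin R$, row and column $j$ of $Q$ have a single nonzero entry. It equals $+1$, because $A_0$ and $A_0'$ have positive diagonals. So $A$ and $A'$ have the same rows outside $R$, and every edge of $\Gamma'\setminus\Gamma$ meets $R$.

*Step 1: $|R|<4m$.* Take a maximal family of node-disjoint pairs $(j_a,k_a)$ with $j_a\ne k_a$ and $Q_{j_ak_a}\ne0$. Let $Y\subseteq R$ be the set of their nodes, and let $Z=R\setminus Y$. By maximality, $Q_{ZZ}$ is diagonal, and its entries have modulus less than one. Hence
$$Q_{YZ}^TQ_{YZ}=I-Q_{ZZ}^2$$
is invertible, which forces $|Z|\le|Y|$. If $|R|\ge4m$, the family therefore has at least $m$ pairs. Keep $m$ of them.

By (T3), at least $pm^2/10$ index pairs show the stated pattern in $\Gamma$. By (T2), at most $pm^2/50$ edges of $\Gamma'\setminus\Gamma$ lie among these $2m$ nodes, and each destroys the pattern for at most one index pair. For every remaining index pair, the regular LDIM has a link, say $k_b\to k_a$, with $k_b$ not adjacent to $j_a$ in $\Gamma'$. By Lemma 5 and (T1), this happens for at most $3\log n$ values of $b$ for each $a$. Thus
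$$\tfrac{2}{25}\,pm^2\le3m\log n,$$
which is false for $C_0\ge38$.

*Step 2: counting the new edges.* By (T4), each degree increases by at most $2C_0\sqrt{n\log n}$. Summing over $R$ gives the second bound.

For the first bound, take an edge $ij\in\Gamma'\setminus\Gamma$. Since $D'$ is acyclic, we can name its ends so that $A'_{ji}\ne0$ and $(A_0')_{ij}=0$. Then $j\in R$. The $(j,i)$ entry of the identity $A_0^TA=A_0'^TA'$ is
$$\sum_k(A_0)_{kj}A_{ki}=\sum_k(A_0')_{kj}A'_{ki}.$$
Terms with $k\notin R$ agree on the two sides. The terms with $k\in\{i,j\}$ all vanish, except for the nonzero term $k=j$ on the right. So some $k\in R\setminus\{i,j\}$ has a nonzero term on one side, and this $k$ is adjacent to both $i$ and $j$ in $\Gamma'$.

Thus $jk$ is an edge of $\Gamma'$ inside $R$, and $i$ is a common neighbor of its ends in $\Gamma'$ but not in $\Gamma$. By (T4), each ordered pair $(j,k)$ has at most $2\Delta$ such nodes $i$. The set $R$ is covered by four sets of size $m$, and applying (T2) to their six pairwise unions shows that $R$ spans at most $13pm^2$ edges. The first bound follows. ∎

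### 4.4 Random chains of indistinguishable topologies

Fix integers $r,s\ge1$ and put $T=rs$. Consider $r$ *spines* $u_av_a$, each with $s$ *tips*, and list the $T$ tips in a fixed order. For $0\le t\le T$, *pattern* $t$ prescribes that:

- the spines form an induced matching;
- each tip of spine $a$ is adjacent to $u_a$;
- each of the first $t$ tips is adjacent to its $v_a$, and each later tip is not.

Place these $2r+T$ nodes at random on distinct nodes of $V$. Draw one independent graph from $\mathbb P$, and let $\Gamma_t$ be this graph with the prescribed pairs overwritten by pattern $t$. By Lemma 1,
$$\text{a verifiable class contains at most one of }\Gamma_0,\dots,\Gamma_T.\tag{1}$$
The law of $\Gamma_t$ has a density $L_t$ with respect to $\mathbb P$. Its value at a graph is the number of placements at which that graph shows pattern $t$, divided by the expectation of this number.

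For the next two lemmas, take three disjoint sets of $\nu\ge2T$ nodes each, with union $U$. Place the $u_a$, the $v_a$ and the tips by independent uniform injections into the respective sets. Let $L$ be the average of $L_0,\dots,L_T$. It has mean one and depends only on the pairs inside $U$. Define
$$\Lambda=\frac1p\Big(1+\frac{2s}{\nu p^2}\Big)^s,\qquad \beta=\frac{2s^2}{\nu p},\qquad \mu=\frac{r^2}{\nu},\qquad \eta=\frac{4r^2\Lambda}{\nu^2},$$
$$M(\gamma)=\exp\big(\eta e^{2\gamma}+8\mu(e^{2\gamma}-1)\big).$$

**Lemma 7.** *Let $\mathcal C$ be verifiable, and let $\mathcal B$ be an event determined by the pairs not inside $U$. Then*
$$\mathbb P\big(\mathcal C\cap\mathcal B\cap\{L\ge\tfrac12\}\big)\le2\,\mathbb P(\mathcal B)/T.\tag2$$
*Moreover, for every $K\ge0$,*
$$\mathbb EL^2\le\min\big\{M(\beta+2pr),\ \ M(\beta+pK)+e^{-K}M(\beta+2pr+1)\big\}.\tag3$$

*Proof.* Overwriting does not affect $\mathcal B$. So (1) gives $\sum_t\mathbb E[L_t\mathbf 1_{\mathcal C\cap\mathcal B}]\le\mathbb P(\mathcal B)$, and (2) follows.

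By convexity, it suffices to prove (3) for each $L_t$. Take two independent placements $\varphi$ and $\psi$. Then $\mathbb EL_t^2$ is the expectation of a product over the pairs prescribed by both. A pair contributes $1/p$ if both require an edge, $1/(1-p)$ if both forbid it, and $0$ otherwise. Note that $1/(1-p)\le\min\{1/p,e^{2p}\}$.

We use an elementary inequality. For a uniform injection $\psi$ of at most $\nu/2$ items into $\nu$ places, and functions $f_a\ge0$,
$$\mathbb E\prod_a\big(1+f_a(\psi(a))\big)\le\prod_a\Big(1+\frac2\nu\sum_wf_a(w)\Big).\tag4$$
To see this, expand the product and note that any $h$ specified values have probability at most $(2/\nu)^h$. For a pair of independent injections, the same argument gives (4) with $4/\nu^2$ in place of $2/\nu$ and a sum over pairs of places.

Fix $\varphi$ and the spines of $\psi$. Suppose they share $\kappa$ spine nodes and $\ell$ entire spines. The pairs of spine nodes contribute at most $p^{-\ell}e^{p\kappa^2}$.

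Now apply (4) to the tips of $\psi$. For a tip of a shared spine, the sum of $f_a$ is at most $s/p^2$. For any other tip, it is at most $s/p$ times the number of shared ends of its spine. Therefore
$$\mathbb EL_t^2\le\mathbb E\big[\Lambda^\ell e^{\beta\kappa+p\kappa^2}\big].$$

For $\gamma\ge0$, the quantity $\Lambda^\ell e^{\gamma\kappa}$ is a product over the spines of $\psi$. Each spine has $r$ positions with factor $\Lambda e^{2\gamma}$, at most $2r\nu$ further positions with factor at most $e^{2\gamma}$, and factor one elsewhere. The paired form of (4) gives
$$\mathbb E[\Lambda^\ell e^{\gamma\kappa}]\le M(\gamma).$$

Since $\kappa\le2r$, we have $p\kappa^2\le2pr\kappa$, which gives the first bound in (3). Separating the cases $\kappa\le K$ and $\kappa>K$ gives
$$e^{p\kappa^2}\le e^{pK\kappa}+e^{(2pr+1)\kappa-K},$$
and hence the second bound. ∎

**Lemma 8.** *For $1\le d\le n/2$ we have $v(n,p)=O(1/\tau)$, where $\tau=\min\{d^{3/2},\,n/d+\sqrt n\}$. In addition, $v(n,\frac12)=O\big(n^{-1/2}(\log n)^{-3/2}\big)$.*

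*Proof.* Let $\mathcal C$ be verifiable. By Chebyshev's inequality, $\mathbb P(L<\frac12)\le4(\mathbb EL^2-1)$.

*The case $p=1/2$.* Take
$$\nu=\lfloor n/3\rfloor,\qquad r=\lfloor(\log n)/20\rfloor,\qquad s=\lfloor\sqrt{\nu\log n}/20\rfloor.$$
Then $\beta+2pr\le0.06\log n$ and $\Lambda\le2n^{0.02}$. The first bound in (3) gives $\mathbb EL^2=1+O(n^{-3/4})$. By (2), $\mathbb P(\mathcal C)\le2/T+O(n^{-3/4})$, and $T$ has order $\sqrt n(\log n)^{3/2}$.

*One block at a general density.* Let $c\le1/2$ be a small absolute constant and $\delta_0$ a large one, both chosen below. Suppose that $\delta=\nu p\ge\delta_0$, and put
$$\rho=\min\{\delta^{3/2},1/p\},\qquad r=\lceil c\rho\rceil,\qquad s=\lceil p\sqrt\nu\,\rceil.$$
Since $\rho\ge2$, we have $r\le\rho$. There are two cases.

- If $p\sqrt\nu\le1$, then $s=1$ and $\Lambda\le3/(\nu p^3)$. So $\beta=2/\delta$ and $\eta\le12(c+\delta^{-3/2})^2$.
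- If $p\sqrt\nu>1$, then $\rho=1/p$, $s\le2p\sqrt\nu$ and $\Lambda\le e^8/p$. So $\beta\le8p$ and $\eta\le4e^8/\delta$.

In both cases $\beta\le5$, $T\le\nu/2$, and
$$T\ge\tfrac c2\min\{\delta^{3/2},\,1/p+\sqrt\nu\}.\tag5$$
The inequalities $r\le\delta^{3/2}$ and $r\le1/p$ also give
$$\mu p\le\frac1\delta,\qquad \frac\mu\delta=\frac{r^2p}{\delta^2}\le\delta^{-1/2},\qquad \mu^2p=\frac{r^4p^3}{\delta^2}\le\delta^{-1/2}.\tag6$$

Use the second bound in (3) with $K=(8e^{16}+3)(1+\mu)$. We may assume $\eta\le1$. The second summand is then at most $e^{-K}M(8)\le e^{-3}<1/16$.

By (6), $\gamma=\beta+pK$ is bounded by an absolute constant, and $\mu\gamma=O(\delta^{-1/2})$. So $M(\gamma)=\exp O(\eta+\delta^{-1/2})$, which is at most $17/16$ for suitable $c$ and $\delta_0$. Consequently
$$\mathbb P(L<\tfrac12)\le\tfrac12.$$

*Independent blocks.* To remove this exceptional event, let $J=\lfloor\sqrt{d/(12\delta_0)}\rfloor$ and $\nu_h=\lfloor n/(6h^2)\rfloor$ for $1\le h\le J$. Then $\nu_h\ge n/(12h^2)$, $\nu_hp\ge\delta_0$ and $\sum_h3\nu_h\le n$. We can therefore perform the construction on $J$ disjoint blocks. This gives independent variables $L^{(h)}$, with chain lengths $T_h=\Omega(\tau/h^3)$ by (5).

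Let $\mathcal B_h$ be the event that $L^{(1)},\dots,L^{(h-1)}$ are all below $1/2$. It has probability at most $2^{1-h}$. Splitting $\mathcal C$ according to the first block with $L^{(h)}\ge1/2$, and using (2), we obtain
$$\mathbb P(\mathcal C)\le2^{-J}+\sum_{h=1}^J\frac{2^{2-h}}{T_h}=O(d^{-3/2})+O(1/\tau)=O(1/\tau).\qquad∎$$

### 4.5 The largest verifiable class

We can now prove the main result.

**Theorem 9.** *Let $p\le1/2$ and $d=np$. For admissible LDIMs, the following statements hold as $n\to\infty$, with absolute implied constants.*

**(a)** *If $d>0$ is fixed and $\lambda=d^3/6$, then*
$$v(n,p)\longrightarrow e^{-\lambda}\frac{\lambda^{\lfloor\lambda\rfloor}}{\lfloor\lambda\rfloor!}.$$
*The graphs with exactly $\lfloor\lambda\rfloor$ triangles attain this limit. The triangle-free graphs attain it if and only if $d^3\le6$.*

**(b)** *If $1\le d\le n^{2/5}$, then $v(n,p)=\Theta(d^{-3/2})$.*

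**(c)** *If $n^{2/5}\le d\le n/2$, then*
$$\Omega\Big(\frac1{(n/d+\sqrt n)\log^3n}\Big)\le v(n,p)\le O\Big(\frac1{n/d+\sqrt n}\Big).$$

**(d)** *The largest verifiable class on $n$ nodes has*
$$\Theta\bigg(\frac{2^{\binom n2}}{\sqrt n\,(\log n)^{3/2}}\bigg)$$
*members.*

*All lower bounds are attained by classes that are invariant under relabeling of the nodes.*

*Proof.* The upper bounds in (b), (c) and (d) follow from Lemma 8.

*Lower bound in (b).* We have $\operatorname{Var}X\le n^3p^3+n^4p^5\le2d^3$. So with probability at least $1/2$, $X$ lies within $2d^{3/2}$ of its mean. Some value $t$ therefore has probability at least $1/(10d^{3/2})$, and Lemma 4 applies.

*Lower bounds in (c) and (d).* Let $q$ be the smallest integer exceeding the bound in Lemma 6. By Lemmas 3 and 6, the typical graphs with a given edge count modulo $q$ form a verifiable class. One of these $q$ classes has probability at least $(1-o(1))/q$. The first bound in Lemma 6 gives $q=O((n/d+\sqrt n)\log^3n)$. For $p=1/2$, the second gives $q=O(\sqrt n(\log n)^{3/2})$.

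*Part (a).* Put $\omega_t=e^{-\lambda}\lambda^t/t!$. This is largest at $t=\lfloor\lambda\rfloor$, and $\omega_0$ is a maximum exactly when $\lambda\le1$. Lemma 4 and the Poisson limit give the lower bound.

For the upper bound, let $\mathcal C$ be verifiable. Use the chain of Section 4.4 with $s=1$ and $r$ fixed, and with the placement uniform over all injections into $V$. With probability $1-o(1)$, a graph drawn from $\mathbb P$ has the following standard properties:

- all degrees are at most $\log n$;
- distinct triangles are disjoint and are joined by no edge;
- there are $(1+o(1))nd^2$ ordered induced paths with two edges.

Suppose that such a graph has exactly $t\le r$ triangles. They can be labeled in $6^tt!$ ways. The other $r-t$ spines and their tips can then be chosen successively among the induced paths. At each step only $O(\log^4n)$ paths meet or are adjacent to the nodes already chosen. So pattern $t$ appears at least
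$$(1-o(1))\,6^tt!\,(nd^2)^{r-t}$$
times. Its expected number of appearances is $(1+o(1))d^{3t}(nd^2)^{r-t}$. Hence $L_t\ge(1-o(1))\,t!/\lambda^t$ on these graphs.

By (1), the events $\{\Gamma_t\in\mathcal C,\ X(\Gamma_t)=t\}$ are disjoint. Each step of the chain creates a triangle, so each event implies that $\Gamma_0$ is triangle-free. This has probability at most $e^{-\lambda}+o(1)$, as one sees by looking at the $n-3r$ unused nodes. Summing over $t$ and dividing by $e^{-\lambda}$ gives
$$\sum_{t=0}^r\frac{\mathbb P(\mathcal C\cap\{X=t\})}{\omega_t}\le1+o(1).$$
Therefore $\mathbb P(\mathcal C)\le\max_t\omega_t+\mathbb P(X>r)+o(1)$, uniformly in $\mathcal C$. Let $n\to\infty$ and then $r\to\infty$. ∎

For the classes in (a) and (b), Lemma 4 also gives a direct way to verify the output of an existing algorithm.

> **Verification with a known number $t$ of triangles**
>
> 1. Compute $\overline G$ from the non-causal Wiener filter.
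> 2. Compute $\underline G$ by any method with no false positives, such as the MD algorithm.
> 3. Certify $\underline G$ if it has $t$ triangles and the ends of every edge of $\overline G\setminus\underline G$ have a common neighbor in $\underline G$. Otherwise flag it.

Step 3 takes $O(n^3)$ graph operations. It certifies exactly when $\underline G$ is the true skeleton.

## 5. Examples

**Example 1.** Take unit white noises and
$$y_1=e_1,\qquad y_2=ay_1+e_2,\qquad y_3=cy_1+by_2+e_3,$$
as in Section 3 of Dimovska and Materassi (2020). Suppose it is known that $t=1$. For generic gains, $\underline G$ is the triangle and is certified. For $c=-ab$, the signals $y_1$ and $y_3$ are uncorrelated and their edge is lost. The output has no triangle and is flagged. Thus a verifiable class may contain the triangle or the path, although by Lemma 1 it cannot contain both.

**Example 2.** Let $y_1,y_2,y_3,e_4$ be independent white noises, and let $y_4=y_1+y_2+y_3+e_4$. Here $\overline G$ is complete and the MD algorithm returns the correct star. All three edges of the triangle $\{1,2,3\}$ are removed. The rule of Dimovska and Materassi (2020), which flags any triangle that loses more than one edge, would report a false negative although there is none. The test of Lemma 4 with $t=0$ certifies the star.

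**Example 3.** At mean degree $d=6$ we have $\lambda=36$. For large $n$, the triangle-free class has probability about $2\times10^{-16}$. The class with exactly 36 triangles has probability about $0.066$. By Theorem 9(a), no verifiable class does better in the limit.

## 6. Conclusions

We have determined how far a promise on the topology alone can be relaxed while still allowing certified reconstruction, for stable causal networks without algebraic loops and with an exactly known spectrum. Triangle-freeness is asymptotically optimal for fixed mean degree up to $6^{1/3}$. A prescribed number of triangles is optimal for every fixed mean degree, and remains optimal within a constant factor up to mean degree $n^{2/5}$. At higher densities, an edge count modulo $q$ on typical graphs is optimal within a factor $O(\log^3n)$, and within a constant factor when all topologies are equally likely.

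The logarithmic gap in Theorem 9(c) remains open. The method used for parts (c) and (d) searches over all explanations of the spectrum, and we make no claim about its running time. Promises that also restrict the orientation of the links, beyond excluding loops of length two, fall outside our upper bounds.
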